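\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}

\newcommand{\bb}{\bm{\beta}}
\newcommand{\hb}{\widehat{\bm{\beta}}}
\newcommand{\tb}{\widetilde{\bm{\beta}}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\hw}{\widehat{\mathbf{w}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Hess}{\mathbf{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\pmax}{p_{\max}}

\title{A Short Proof of the Optimality of Cross-Validated\\ Model Averaging for Support Vector Machine}
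\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model averaging deals with uncertainty about the covariates of a support vector machine (SVM) by combining the fits of several candidate models. Zou, Yuan, Zhang, Zou and Wan showed that weights chosen by cross-validation asymptotically minimise the hinge risk. This paper gives a short, self-contained proof of their theorem. A single deviation inequality on an $\ell_1$ ball, used at two radii, controls both the candidate estimators and the weights. The proof needs no bounds on the density of the margin, gives a rate, and allows larger models, exponentially many candidates and any number of folds. As in the original proof, the lower bound on the Hessian is used on a shrinking neighbourhood of each quasi-true parameter. A separate example shows that the theorem is false if the bound is assumed at that parameter alone.
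\end{abstract}

\section{Introduction}\label{sec:intro}

The support vector machine (SVM) of \citet{Vapnik} classifies by minimising a penalised hinge loss, and its accuracy depends on which covariates it is given. \citet{Koo} studied the large-sample behaviour of its coefficients. \citet{Claeskens} and \citet{Zhang} proposed information criteria for choosing one set of covariates. Model averaging instead keeps several sets and weights the resulting fits; see \citet{Hansen} and \citet{HansenRacine} for least squares.

\citet{Zou} chose the weights for SVM by $J$-fold cross-validation. Their main theorem says that the ratio of the resulting hinge risk to the risk of the best weights tends to one. Their proof has two parts. The first, adapted from \citet{Zhang}, shows that the candidate estimators converge uniformly. It linearises the hinge loss, bounds the linear term by Nemirovski's inequality, and bounds the remainder by a variance calculation, a covering argument and Bernstein's inequality. The second part treats the weights by another covering argument, a truncation and Bernstein's inequality again.

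Several related results are available. \citet{Yuan} obtained optimality and a rate for leave-one-out weights, \citet{Chen} treated cost-sensitive SVM, and \citet{Liu} treated a smoothed hinge loss. \citet{Yu} gave finite-sample bounds for candidates fitted with a smooth criterion. The closest work in method is that of \citet{Wan}, who allow exponentially many models and handle the weights by symmetrisation for Lipschitz losses, including the hinge loss. However, they take the convergence of the candidate estimators as an assumption, and their Propositions 1 and 2 verify it for twice differentiable losses. For the hinge loss, that convergence is the harder part of the problem.

Our contribution is to obtain both parts from one inequality, with no linearisation, covering or truncation. On a small ball the inequality locates every candidate estimator, and on a large ball it controls every weight vector. The ingredients are not new. Increment bounds on $\ell_1$ balls, combined with convexity, are the method of \citet{vdG07,vdG08} for the lasso. The contraction step is due to \citet{LT}, and we prove it in the one-sided form found in \citet{MeirZhang}. Locating a convex minimiser by looking at a sphere is classical \citep{HP} and is also done by \citet{Zou}. The only non-elementary result that our proof quotes is the bounded differences inequality.

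Section \ref{sec:setup} defines the estimator, Section \ref{sec:theory} states the conditions and results, and Section \ref{sec:conclusion} concludes. The whole proof of the theorem is in Appendices \ref{app:lemma} and \ref{app:theorem}. Appendix \ref{app:example} contains the example concerning the Hessian and is not part of that proof.

\section{Model setup and estimation method}\label{sec:setup}

\subsection{SVM and model averaging}

Let $(\x_i,y_i)$, $1\le i\le n$, be independent and identically distributed, with $y_i\in\{-1,1\}$ and $\x_i=(1,x_{i1},\dots,x_{ip})\T$. A superscript $+$ removes the intercept coordinate of a vector, and $\|\cdot\|$ is the Euclidean norm. Put $\z_i=y_i\x_i$ and, for $I\subset\{1,\dots,n\}$,
\[
\ell_i(\bb)=(1-\z_i\T\bb)_+,\qquad L(\bb)=\E\,\ell_1(\bb),\qquad L_I(\bb)=\frac1{|I|}\sum_{i\in I}\ell_i(\bb).
\]
There are $S_n$ non-random candidate models. Model $s$ uses the intercept and $p_s\ge1$ covariates, and $\Theta_s\subset\mathbb{R}^{p+1}$ is the subspace of vectors supported on these coordinates. Write $\pmax=\max_s p_s+1$. The estimator and the quasi-true parameter of model $s$ are
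\[
\hb_s\in\arg\min_{\bb\in\Theta_s}\Big\{L_{\{1,\dots,n\}}(\bb)+\frac{\lambda_n}{2}\|\bb^+\|^2\Big\},
\qquad
\bb_s^*=\arg\min_{\bb\in\Theta_s}L(\bb).
\]
For $\w$ in the simplex $\calW=\{\w\in[0,1]^{S_n}:\sum_s w_s=1\}$, let $\hb(\w)=\sum_s w_s\hb_s$ and $\bb^*(\w)=\sum_s w_s\bb_s^*$. The out-of-sample hinge risk given the data is
\[
R_n(\w)=L\{\hb(\w)\}.
\]

\subsection{Weight choice criterion}\label{sec:cv}

Let $2\le J\le n$, and let $\calA(1),\dots,\calA(J)$ be fixed disjoint blocks of $\lfloor n/J\rfloor$ indices, with union $\calA$. Let $\calB(j)$ be the complement of $\calA(j)$ in $\{1,\dots,n\}$. Each of $\calA$ and $\calB(j)$ has at least $n/2$ elements. Define
\[
\tb_s^{[-j]}\in\arg\min_{\bb\in\Theta_s}\Big\{L_{\calB(j)}(\bb)+\frac{\lambda_n'}{2}\|\bb^+\|^2\Big\},
\qquad
\tb^{[-j]}(\w)=\sum_s w_s\tb_s^{[-j]}.
\]
The selected weight vector $\hw$ is any minimiser over $\calW$ of
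\[
\CV_n(\w)=\frac1{|\calA|}\sum_{j=1}^J\sum_{i\in\calA(j)}\ell_i\{\tb^{[-j]}(\w)\}.
\]

\citet{Zou} divide by $n$, which gives the same $\hw$. They take $\lambda_n'=0$ in their definition and $\lambda_n'=1/|\calB(j)|$ in their algorithm, and both choices are covered below. We fit on $\calB(j)$ and validate on $\calA(j)$, as their proof does. Their displayed criterion interchanges the two sets; that version is covered at the end of Appendix \ref{app:theorem}.

\section{Theoretical justification}\label{sec:theory}

\subsection{Notations and technical conditions}\label{sec:conditions}

Write
\[
\nu_I=L_I-L,\qquad N=JS_n\pmax\ge4,\qquad a_n=\sqrt{n^{-1}\log N}.
\]
Let $\Hess_s$ be the Hessian of the restriction of $L$ to $\Theta_s$. All constants below are independent of $n$ and $s$.

\begin{condition}\label{con:x}
$\|\x_1\|_\infty\le C_1$ almost surely.
\end{condition}

\begin{condition}\label{con:beta}
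Each $\bb_s^*$ exists, is unique, and satisfies $\|\bb_s^*\|\le C_2\sqrt{p_s}$.
\end{condition}

\begin{condition}\label{con:H}
There is $c_0>0$ such that, for each fixed $\Delta>0$ and all large $n$, $\Hess_s(\bb)$ exists and has smallest eigenvalue at least $c_0$ for all $s$ and all $\bb\in\Theta_s$ with $\|\bb-\bb_s^*\|\le\Delta\sqrt{\pmax}\,a_n$.
\end{condition}

\begin{condition}\label{con:rate}
$\pmax a_n\to0$ and $0\le\lambda_n,\lambda_n'\le C_3a_n$.
\end{condition}

Conditions \ref{con:x} and \ref{con:beta} are Conditions 2 and 3 of \citet{Zou}. Condition \ref{con:rate} follows from their growth assumptions. These are $\pmax=O(n^\kappa)$ with $\kappa<1/5$, $S_n=O(n^\tau)$ with $\tau<1-2\kappa$, and $\lambda_n=O(\sqrt{n^{-1}\log\pmax})$; the last enters their theorem through their Lemma 1. Their Condition 1 asks that the densities of $\x^+$ given $y=\pm1$ be continuous with a common support. Its role is to make the Hessian well defined \citep{Koo}. Their Condition 4 asks that the density of the margin $y\x\T\bb_s^*$ given $y$ be uniformly bounded above and away from zero near $1$. We do not need it.

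Condition \ref{con:H} is their Condition 5 in its neighbourhood form, and this needs a comment. They display the eigenvalue bound at $\bb_s^*$ only. They describe it, however, as a condition on the Hessian near $\bb_s^*$, and Step 2 in the proof of their Lemma 1 uses it that way: it replaces the Hessian at points tending to $\bb_s^*$ by $\Hess_s(\bb_s^*)+o(1)$, uniformly over models and directions. Such uniform continuity and the bound at $\bb_s^*$ imply Condition \ref{con:H}, because our radius tends to zero. This radius has $\log N$ where theirs has $\log\pmax$, to pay for a union bound over models and folds. In their setting the two have the same order if the models are nested and $J$ is fixed, or if $\pmax$ grows like a power of $n$. The uniformity is automatic when the distribution and the models do not change with $n$. In general it has to be assumed, as Proposition \ref{prop:example} shows.

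\subsection{Theoretical results}

\begin{lemma}\label{lem:dev}
Assume Condition \ref{con:x}, and discard the covariates that occur in no candidate model. For any fixed $\bb$, $\rho>0$, $K\ge2$ and $I$ with $|I|\ge n/2$,
\[
\Pr\Big\{\sup_{\|\bu\|_1\le\rho}|\nu_I(\bb+\bu)-\nu_I(\bb)|>3KC_1\rho\,a_n\Big\}\le2N^{-K^2/4}.
\]
\end{lemma}

This lemma is the only probabilistic step. Its bound is linear in the radius, whereas $L$ grows quadratically around $\bb_s^*$. This is why the hinge loss need not be linearised.

\begin{condition}\label{con:xi}
There is $\xi_0>0$ such that $\Pr\{\inf_{\w\in\calW}R_n(\w)\ge\xi_0\}\to1$.
\end{condition}

This follows from Condition 7 of \citet{Zou}, which bounds the lower limit of the same infimum away from zero.

\begin{theorem}\label{thm:main}
Under Conditions \ref{con:x}--\ref{con:rate},
\begin{equation}\label{eq:rate}
R_n(\hw)-\inf_{\w\in\calW}R_n(\w)=O_p(\pmax a_n).
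\end{equation}
If Condition \ref{con:xi} also holds, then
\begin{equation}\label{eq:opt}
\frac{R_n(\hw)}{\inf_{\w\in\calW}R_n(\w)}\to1\quad\text{in probability.}
\end{equation}
\end{theorem}

Statement \eqref{eq:opt} is Theorem 1 of \citet{Zou}. It is obtained here on a wider range, since $\pmax a_n\to0$ whenever $\pmax=O(n^\kappa)$ with $\kappa<1/2$ and $\log S_n=o(n^{1-2\kappa})$, for any $2\le J\le n$.

\begin{proposition}\label{prop:example}
There is an example with $S_n=2$, $\pmax=3$, $J=5$, $\lambda_n=n^{-1/2}$ and any $0\le\lambda_n'=O(n^{-1})$ that satisfies all the assumptions of \citet{Zou} recalled above, with the eigenvalue bound imposed only at $\bb_s^*$, and in which the ratio in \eqref{eq:opt} tends to $13/10$ in probability.
\end{proposition}

Thus no proof of the theorem can work from the pointwise bound alone.

\section{Concluding remarks}\label{sec:conclusion}

The optimality of cross-validated SVM averaging follows from one deviation inequality and convexity. The proof uses only that the loss is a convex Lipschitz function of the margin, so it applies to other such losses under the same conditions. Like the original proof, it treats the candidate models as non-random and does not analyse a data-driven screening step.

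\appendix
\section{Appendix}

Covariates that occur in no candidate model affect neither $R_n$ nor $\CV_n$, so we discard them. Then $p+1\le S_n\pmax$, and hence $2(p+1)\le N$. Condition \ref{con:x} gives
\begin{equation}\label{eq:lip}
|\ell_i(\bb)-\ell_i(\bb')|\le|\z_i\T(\bb-\bb')|\le C_1\|\bb-\bb'\|_1,
\end{equation}
and the outer bound also holds for $L$. We use the bounded differences inequality of \citet{McDiarmid}: if a function $G$ of $m$ independent variables changes by at most $c$ when any one of them is changed, then $\Pr(G>\E G+t)\le\exp\{-2t^2/(mc^2)\}$ for $t>0$.

\subsection{Proof of Lemma \ref{lem:dev}}\label{app:lemma}

Let $m=|I|$, $h_i(\bu)=\ell_i(\bb+\bu)-\ell_i(\bb)$ and $G=\sup_\bu m^{-1}\sum_i\{h_i(\bu)-\E h_i(\bu)\}$. Sums run over $I$ and suprema over the $\ell_1$ ball of radius $\rho$. Let $h_i'$ be independent copies of the $h_i$, and let $\sigma_i$ be independent fair signs. By Jensen's inequality and the symmetry of $h_i-h_i'$,
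\[
m\,\E G\le\E\sup_\bu\sum_i\sigma_i\{h_i(\bu)-h_i'(\bu)\}\le2\,\E\sup_\bu\sum_i\sigma_ih_i(\bu).
\]
For any bounded function $g$, \eqref{eq:lip} gives
\begin{align*}
\sup_\bu\{g(\bu)+h_i(\bu)\}+\sup_\bv\{g(\bv)-h_i(\bv)\}
&\le\sup_{\bu,\bv}\{g(\bu)+g(\bv)+|\z_i\T(\bu-\bv)|\}\\
&=\sup_\bu\{g(\bu)+\z_i\T\bu\}+\sup_\bv\{g(\bv)-\z_i\T\bv\},
\end{align*}
where the absolute value disappears because $\bu$ and $\bv$ can be exchanged. Condition on the data and on all signs but $\sigma_i$, and let $g$ be the sum of the other terms. The display shows that replacing $h_i(\bu)$ by $\z_i\T\bu$ cannot decrease the expected supremum. Doing so for each $i$ in turn,
\[
m\,\E G\le2\rho\,\E\Big\|\sum_i\sigma_i\z_i\Big\|_\infty\le2C_1\rho\sqrt{2m\log N}.
\]
For the last step, Jensen's inequality and $\cosh t\le e^{t^2/2}$ give
$\exp(\theta\,\E\|\sum_i\sigma_i\z_i\|_\infty)\le2(p+1)e^{m\theta^2C_1^2/2}\le Ne^{m\theta^2C_1^2/2}$,
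and we take $\theta=C_1^{-1}\sqrt{2m^{-1}\log N}$. Since $m\ge n/2$ and $K\ge2$, it follows that $\E G\le2KC_1\rho a_n$.

By \eqref{eq:lip}, $|h_i|\le C_1\rho$, so changing one observation changes $G$ by at most $2C_1\rho/m$. The bounded differences inequality with $t=KC_1\rho a_n$ gives
\[
\Pr(G>3KC_1\rho a_n)\le\exp(-mK^2a_n^2/2)\le N^{-K^2/4}.
\]
The same argument applies to $-h_i$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:theorem}

Treat the full sample as fold $0$ by setting $\calB(0)=\{1,\dots,n\}$ and $\tb_s^{[-0]}=\hb_s$. Fix $K\ge2$ and put
\[
q=\pmax,\qquad\gamma=3KC_1a_n,\qquad r=3\sqrt q\,(\gamma+C_2C_3a_n)/c_0.
\]
As $r$ is a fixed multiple of $\sqrt q\,a_n$, we may take $n$ so large that Condition \ref{con:H} holds at radius $r$. For $\bu\in\Theta_s$ we have $\|\bu\|_1\le\sqrt q\,\|\bu\|$. In particular, $\|\bb^*(\w)\|_1\le C_2q$ for all $\w\in\calW$.

Apply Lemma \ref{lem:dev} with $(I,\bb,\rho)=(\calB(j),\bb_s^*,\sqrt q\,r)$ for $0\le j\le J$ and $1\le s\le S_n$. Apply it once more with $(\calA,\mathbf 0,C_2q)$, noting that $\nu_\calA(\mathbf 0)=0$. These are $(J+1)S_n+1\le N$ applications. Outside an event of probability at most $2N^{1-K^2/4}\le2\cdot4^{1-K^2/4}$, we therefore have
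\begin{align}
|\nu_{\calB(j)}(\bb_s^*+\bu)-\nu_{\calB(j)}(\bb_s^*)|&\le\gamma\sqrt q\,r
&&\text{for all $j$, $s$ and $\bu\in\Theta_s$ with $\|\bu\|\le r$,}\label{eq:small}\\
|\nu_\calA\{\bb^*(\w)\}|&\le\gamma C_2q
&&\text{for all $\w\in\calW$.}\label{eq:large}
\end{align}
The next two steps are deterministic consequences of these bounds.

\medskip
Step 1: Every fit is within distance $r$ of its quasi-true parameter. Let $F(\bb)=L_{\calB(j)}(\bb)+\lambda\|\bb^+\|^2/2$ be the criterion minimised by $\tb_s^{[-j]}$, where $\lambda$ is $\lambda_n$ or $\lambda_n'$. Move from $\bb_s^*$ to $\bb_s^*+\bu$, with $\bu\in\Theta_s$ and $\|\bu\|=r$. Since $\bb_s^*$ minimises $L$ on $\Theta_s$, Taylor's formula and Condition \ref{con:H} show that $L$ increases by at least $c_0r^2/2$. The penalty decreases by at most $\lambda\|\bb_s^*\|r\le C_2C_3a_n\sqrt q\,r$. Hence, by \eqref{eq:small},
\[
F(\bb_s^*+\bu)-F(\bb_s^*)\ge\frac{c_0r^2}{2}-(\gamma+C_2C_3a_n)\sqrt q\,r=\frac{c_0r^2}{6}>0.
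\]
By convexity, $F\le F(\bb_s^*)$ on the segment from $\bb_s^*$ to $\tb_s^{[-j]}$. That segment therefore cannot meet the sphere of radius $r$, so $\|\tb_s^{[-j]}-\bb_s^*\|<r$. Averaging over $s$ gives
\begin{equation}\label{eq:close}
\|\tb^{[-j]}(\w)-\bb^*(\w)\|_1\le\sqrt q\,r\qquad\text{for all $0\le j\le J$ and $\w\in\calW$.}
\end{equation}

\medskip
Step 2: The criterion is uniformly close to the risk. By \eqref{eq:lip} and \eqref{eq:close}, $\CV_n(\w)$ is within $C_1\sqrt q\,r$ of $L_\calA\{\bb^*(\w)\}$, and $R_n(\w)$ is within $C_1\sqrt q\,r$ of $L\{\bb^*(\w)\}$. So \eqref{eq:large} gives
\[
\sup_{\w\in\calW}|\CV_n(\w)-R_n(\w)|\le e_n:=2C_1\sqrt q\,r+\gamma C_2q.
\]
Consequently, for every $\w\in\calW$,
\[
R_n(\hw)\le\CV_n(\hw)+e_n\le\CV_n(\w)+e_n\le R_n(\w)+2e_n.
\]

For fixed $K$, $e_n$ is a constant multiple of $qa_n$, and the exceptional probability is arbitrarily small for large $K$. This proves \eqref{eq:rate}. Dividing by $\inf_\w R_n(\w)$ and using Conditions \ref{con:rate} and \ref{con:xi} gives \eqref{eq:opt}. \qed

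\medskip
If $\calA(j)$ and $\calB(j)$ are interchanged and $J$ is fixed, every index set has at least $n/(2J)$ elements, so Lemma \ref{lem:dev} holds for them with $\sqrt J\,a_n$ in place of $a_n$. The proof then goes through with $\gamma$ multiplied by $\sqrt J$, and with \eqref{eq:large} applied to each of the $J$ validation sets and averaged.

\subsection{Proof of Proposition \ref{prop:example}}\label{app:example}

The idea is to make the risk almost flat in one direction, with the curvature at $\bb_s^*$ supplied by a narrow bump of small mass. Limits of random quantities are in probability.

\medskip
Step 1: The distribution. Let $\epsilon=n^{-3/4}$, with $n$ large, and let $U$ be uniform on $[-1,2]$. Let $V$ equal $1$ with probability $1-2\epsilon$, equal $-1/4$ with probability $\epsilon$, and be uniform on $[1/2-\epsilon,1/2+\epsilon]$ otherwise. Let $\bm\zeta$ be $(U,0,0)$, $(0,V,0)$ or $(0,0,V)$ with probabilities $1/4$, $\pi_1=1/2$ and $\pi_2=1/4$. Independently, let $y$ be a fair sign and let $\bm\eta$ have three independent coordinates with density $(1-|t|)_+$. Set
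\[
\x^+=y(\bm\zeta+n^{-2}\bm\eta)\ \text{ with probability }1-n^{-2},\qquad\x^+=3y\bm\eta\ \text{ otherwise.}
\]
Both conditional densities are continuous with support $[-3,3]^3$. Model $s\in\{1,2\}$ uses covariates $1$ and $s+1$. The dependence of the distribution on $n$ can be moved into the models: take one such triple for each sample size, independent given $y$, and let the models at size $n$ use the $n$th triple.

\medskip
Step 2: The assumptions. Write $b=(b_0,b_1,b_2)$ for the coefficients of model $s$. On bounded sets its risk differs by $O(n^{-2})$ from
\[
\Lambda(b)=\tfrac14\E(1-yb_0-b_1U)_++\pi_s\E(1-yb_0-b_2V)_++(\tfrac34-\pi_s)\E(1-yb_0)_+,
\]
which is convex, and even in $b_0$. The derivative of $\E(1-b_1U)_+$ is $(1-b_1^{-2})/6$ for $b_1>1/2$, so this function has minimum $2/3$ at $b_1=1$. The derivative of $\E(1-b_2V)_+$ is $(1/4+\epsilon^2-b_2^{-2})/4$ when $|1/b_2-1/2|<\epsilon$. Hence $b^\circ=(0,1,(1/4+\epsilon^2)^{-1/2})$ minimises $\Lambda$.

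For $\|b-b^\circ\|\le\epsilon/4$, the kinks in $\Lambda$ occur only at $U=1+o(1)$ and at values of $V$ within $\epsilon/2$ of $1/2$. There $U$ and $V$ have densities $1/3$ and $1/2$. Differentiating twice, the Hessian of $\Lambda$ on this ball is uniformly
\[
\operatorname{diag}\Big(\frac1{12}+\frac{\pi_s}{4},\ \frac1{12},\ \frac{\pi_s}{16}\Big)+o(1).
\]
The same formula holds for $\Hess_s$, because given $\bm\eta$ the kinks move by $O(n^{-2})=o(\epsilon)$, and the component $3y\bm\eta$ contributes $O(n^{-2})$. On the boundary of the ball, $\Lambda-\Lambda(b^\circ)$ is of order $\epsilon^2\gg n^{-2}$. So $\bb_s^*$ lies inside the ball, is unique and bounded, and satisfies the pointwise eigenvalue bound.

On $[3/4,5/4]$, the density of the margin given $y$ receives $1/12+o(1)$ from $U$, at most $\pi_s/4+o(1)$ from $V$, and $o(1)$ from the rest. It is thus bounded above and away from zero. Finally, Jensen's inequality over $y$ and $\bm\eta$ gives $L(\bb)\ge(1-n^{-2})\E(1-\beta_1U)_+/4\ge(1-n^{-2})/6$ for every $\bb$. All the assumptions therefore hold.

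\medskip
Step 3: The fits. With probability tending to one, no observation comes from the component $3y\bm\eta$. Consider any one of the fitting criteria, with penalty parameter $\lambda$, and let $\hat b$ be any minimiser over the box $[-1,1]\times[0,2]\times[0,3]$. By Lemma \ref{lem:dev}, the criterion converges uniformly on the box to the function $\Lambda$ with $V$ replaced by $1$. The minimisers of that function are the points $(0,1,b_2)$ with $b_2\ge1$. Hence $\hat b_0\to0$, $\hat b_1\to1$ and $\hat b_2\ge1-o_p(1)$.

Fix $t\in(1,3)\setminus\{2\}$, and consider the observations for which $\bm\zeta$ has $V$ in coordinate $s+1$. With probability tending to one, their margins at $(\hat b_0,\hat b_1,t)$ are above $1$ if $V=1$ and below $1$ if $V=-1/4$. If $V$ is near $1/2$, they are below $1$ for $t<2$ and above $1$ for $t>2$. Since $n\epsilon\to\infty$, each of the two rare groups forms a fraction $\pi_s\epsilon\{1+o_p(1)\}$ of the training set. For all other observations, covariate $s+1$ is $O(n^{-2})$. The one-sided derivatives of the criterion in $b_2$ at this point are therefore
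\[
\lambda t+\pi_s\epsilon\big\{\tfrac14-\tfrac12\mathbf 1(t<2)+o_p(1)\big\}.
\]
For the full sample, $\lambda=n^{-1/2}\gg\epsilon$, so this is positive and $\hat b_2\to1$. For the folds, $\lambda=o(\epsilon)$, so it has the sign of $t-2$ and $\hat b_2\to2$. Both limits are interior to the box, so by convexity they are also the limits of the unconstrained fits.

\medskip
Step 4: The weights. For $\w=(w,1-w)\T$, Step 3 gives $\hb(\w)\to(0,1,w,1-w)\T$ and $\tb^{[-j]}(\w)\to(0,1,2w,2-2w)\T$ for $1\le j\le J$. By \eqref{eq:lip} and Lemma \ref{lem:dev}, uniformly in $w$,
\[
\CV_n(\w)\to\frac16+\frac{(1-2w)_+}{2}+\frac{(2w-1)_+}{4},
\qquad
R_n(\w)\to\frac16+\frac{1-w}{2}+\frac w4.
\]
The first limit has the unique minimiser $w=1/2$, so $R_n(\hw)\to13/24$. The second has minimum $10/24$, at $w=1$. The ratio tends to $13/10$. \qed

\end{document}
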